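# Three Derivatives Make Saliency Maps as Cheap as Predictions: Minimax Rates for Norm-Bounded Deep Networks in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Choi and Farnia proposed that learning a network's gradient saliency map takes more data than learning its predictions. Their theoretical evidence was a comparison of two upper bounds. We determine the minimax sample complexity of both tasks when binary labels are generated by a network of fixed depth, with at least two hidden layers allowed, arbitrary width and bounded incoming weights. For standard Gaussian inputs in high dimension $d$ and polynomial sample sizes, prediction to accuracy $\varepsilon$ takes $\Theta(d/\varepsilon^4)$ samples. The cost of interpretation depends on the activation and has a threshold at three derivatives. For every non-affine activation with three bounded derivatives, it is again $\Theta(d/\varepsilon^4)$. In the worst case over activations of Hölder smoothness $s\in(1,3)$, it is $\Theta(d/\varepsilon^{2+4/(s-1)})$, which is $\Theta(d/\varepsilon^6)$ under the activation hypothesis of Choi and Farnia. For ELU and softsign, in root-mean-square error, it is $d/\varepsilon^{14/3}$ up to logarithms. The upper bounds hold for every input distribution with a sub-Gaussian norm and score, and the learner need not know the distribution.

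## 1. Introduction

The gradient of a classifier with respect to its input is a standard explanation of its output [2]. When this saliency map is used to learn about the phenomenon behind the data, it is an estimate of the gradient of the population-optimal model. It therefore has a sample complexity of its own.

Choi and Farnia [1] observed that networks trained on disjoint samples agree less in their saliency maps than in their predictions. For activations with bounded first and second derivatives, they bounded the gap between the training and test interpretation losses. Their bound exceeds the corresponding one for prediction [4], and they argued that interpretation requires more data.

Their analysis leaves two questions open. First, a larger upper bound does not show that a task is harder. Second, the training interpretation loss involves the unknown optimal model, so a small gap does not say how to obtain a good saliency map from labels.

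We answer both questions for networks with bounded incoming weights. The table gives the order of the number of samples that is necessary and sufficient for error $\varepsilon$. It assumes standard Gaussian inputs, large $d$, at least two hidden layers, a sufficiently large fixed weight bound, and small $\varepsilon\ge d^{-O(1)}$.

| Activation | Prediction | Saliency map |
|---|---|---|
| Any non-affine one with three bounded derivatives (tanh, softplus, GELU, SiLU) | $d/\varepsilon^4$ | $d/\varepsilon^4$ |
| ELU, softsign (root-mean-square error, up to logarithms) | $d/\varepsilon^4$ | $d/\varepsilon^{14/3}$ |
| Worst case with two bounded derivatives, as in [1] | $d/\varepsilon^4$ | $d/\varepsilon^{6}$ |
| Worst case with Hölder smoothness $1<s<3$ | $d/\varepsilon^4$ | $d/\varepsilon^{2+4/(s-1)}$ |

In this model the thesis of [1] is therefore true in the worst case over their activations, by a polynomial factor. It is false for the usual smooth activations.

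The threshold has a short explanation. An $s$-smooth activation can contain an oscillation $k^{-s}\sin(kt)$. A neuron in the second hidden layer can use a whole shallow network as the phase of this oscillation. Its gradient has size $k^{1-s}$, and estimating it requires the phase network to accuracy $1/k$. That takes about $dk^2$ bits, while each label carries about $k^{-2s}$ bits. The resulting cost $dk^{2s+2}$ exceeds $d/\varepsilon^4$ at $\varepsilon=k^{1-s}$ exactly when $s<3$.

Our contributions are:

- Width-independent upper bounds for learning saliency maps from labels alone (Theorem 1).
- Lower bounds for Gaussian inputs and polynomial sample sizes that match them up to constants (Theorem 2).
- The exact root-mean-square exponent for individual monotone activations with a localized singularity, including ELU (Theorem 3).
- For two bounded derivatives, proofs that the polynomial gap needs depth and that optimal prediction does not guarantee optimal interpretation (Proposition 1).

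## 2. Related Work

**Generalization of Interpretations.** We use the interpretation loss of [1]. Ye and Farnia [6] bound the algorithmic stability of saliency maps and the fidelity lost by SmoothGrad [3]. These are upper bounds. The closest minimax comparison that we know is by Karakulev and Singh [7]. They study global, variance-based feature importance for finite and VC classes with a known input law, and find at most a logarithmic gap from prediction. Our target is the local gradient field, for which the gap can be polynomial.

**Derivative Estimation.** Stone [8] found the rates $n^{-s/(2s+d)}$ and $n^{-(s-1)/(2s+d)}$ for an $s$-smooth function and its gradient. Recent results for neural estimators also concern smoothness classes in fixed dimension [10], or give bounds that grow with the size of the network [9]. In Stone's theory the exponents vanish as $d$ grows, and the gradient is polynomially harder for every finite $s$. Neither happens here.

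**Methods We Build On.** The network class and its prediction bound go back to Bartlett [5] and Bartlett and Mendelson [19]. Klusowski and Barron [11] used packings of ridge functions, including Hermite ridge functions, for prediction lower bounds. Our training objective rests on the integration by parts used in average derivative estimation [13] and score matching [12]. It is an instance of empirical risk minimization for inverse problems [14]. Dombrowski et al. [15] smoothed activations to stabilize explanations and related this to SmoothGrad.

## 3. Preliminaries

### 3.1. Notation

Throughout, $n\ge d\ge2$. The Euclidean norm is $\|\cdot\|$. For an input law $P$ and a scalar or vector function $u$, we write $\|u\|_{L^p}=(\mathbb E\|u(X)\|^p)^{1/p}$. Lebesgue norms on the line are written $\|\cdot\|_{L^2(\mathbb R)}$, and $D_tu=u(\cdot+t)-u$.

We call $P$ **$\kappa$-regular** if it has a smooth positive density $p$ and, with the score $q=\nabla\log p$,
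$$\mathbb E\,e^{\|X\|^2/\kappa^2}\le e^d,\qquad \mathbb E\,e^{\langle w,q(X)\rangle^2/\kappa^2}\le2\quad\text{for all unit } w.$$
The standard Gaussian is $2$-regular. More generally, let $X=X_0+\tau Z$, where $X_0$ has any law on $[-1,1]^d$ and $Z$ is an independent standard Gaussian. Then $q(X)=-\mathbb E[Z\mid X]/\tau$, and Jensen's inequality gives regularity with $\kappa$ depending only on $\tau$. This covers any image distribution with independent Gaussian pixel noise.

### 3.2. Networks and Activations

Let $1<s\le3$, $r=\lceil s\rceil-1$ and $\gamma\ge1$. An activation $\phi$ is **$s$-smooth** if $|\phi(0)|$ and $|\phi'|,\dots,|\phi^{(r)}|$ are at most $\gamma$, and $\phi^{(r)}$ is $(s-r)$-Hölder with constant $\gamma$. The bounds on $\phi'$ and $\phi''$ in [1, Theorem 1] correspond to $s=2$.

Fix $B\ge7$. Let $\mathcal N_0(\phi)$ consist of the functions $\langle w,x\rangle+b$ with $\|w\|,|b|\le B$, and let
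$$\mathcal N_l(\phi)=\Big\{b+\sum_j a_j\phi(g_j):\ g_j\in\mathcal N_{l-1}(\phi),\ |b|\le B,\ \sum_j|a_j|\le B\Big\}.$$
The sums are finite but of any length. These are per-neuron constraints as in [5], whereas [1] uses spectral and group norms. Our model class is
$$\mathcal F=\Big\{f\in\bigcup_{l\le L}\mathcal N_l(\phi):\ |f|\le1\Big\}.$$

## 4. Sample Complexity of Interpretation Tasks

The learner sees $n$ independent pairs $(X_i,Y_i)$ with $X_i\sim P$, $Y_i\in\{-1,1\}$ and $\mathbb E[Y_i\mid X_i]=f^*(X_i)$. The function $f^*\in\mathcal F$ is unknown.

**Definition 1.** The minimax prediction and interpretation risks are
$$\mathcal R_{\rm pred}=\inf_{\hat f}\sup_{f^*\in\mathcal F}\mathbb E\|\hat f-f^*\|_{L^2},\qquad \mathcal R_p=\inf_{\hat I}\sup_{f^*\in\mathcal F}\mathbb E\|\hat I-\nabla f^*\|_{L^p}\quad(p=1,2).$$
Here $\hat f$ is any function, and $\hat I$ any vector field, computed from the sample and from knowledge of $P$ and $\mathcal F$.

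The loss in $\mathcal R_1$ is the interpretation test loss of [1] for the simple gradient. Clearly $\mathcal R_1\le\mathcal R_2$.

Although $\nabla f^*$ is never observed, the squared interpretation loss can be estimated up to an additive constant. Put $\Delta_Pg=\Delta g+\langle q,\nabla g\rangle$. Let $u$ be bounded and Lipschitz, and let $g$ be smooth with bounded first and second derivatives. Since $\mathbb E\|q(X)\|<\infty$, integration by parts gives
$$\mathbb E[u\,\Delta_Pg]=-\mathbb E\langle\nabla u,\nabla g\rangle.\tag{1}$$
Consequently the objective
$$J_n(g)=\frac1n\sum_{i=1}^n\Big(\|\nabla g(X_i)\|^2+2Y_i\,\Delta_Pg(X_i)\Big)\tag{2}$$
has expectation $J(g)=\|\nabla g-\nabla f^*\|_{L^2}^2-\|\nabla f^*\|_{L^2}^2$.

Our basic learner minimizes (2) over networks with the smoothed activation
$$\phi_\sigma(t)=\mathbb E\,\phi(t+\sigma Z),\qquad Z\sim N(0,1),$$
and returns the gradient of the minimizer. For one hidden layer with unit input weights, this smoothing is exactly SmoothGrad. The objective uses the score $q$. Lemma 3 gives a second learner that has the same guarantee and does not use $P$.

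## 5. Theoretical Bounds on Interpretation Risk

**Theorem 1.** *Let $\phi$ be $s$-smooth with $1<s\le3$, and let $P$ be $\kappa$-regular. Then $\mathcal R_{\rm pred}\le C(d/n)^{1/4}$. For every $\sigma\in(0,1]$ there is a learner, not depending on $P$, such that*
$$\sup_{f^*\in\mathcal F}\mathbb E\|\hat I-\nabla f^*\|_{L^2}^2\le C\Big(\sigma^{2s-2}+\sigma^{s-3}\sqrt{d/n}\Big).\tag{3}$$
*The choice $\sigma=(d/n)^{1/(2s+2)}$ gives*
$$\mathcal R_1\le\mathcal R_2\le C\,(d/n)^{\frac{s-1}{2s+2}}.$$
*The constant $C$ depends only on $s,\gamma,B,L,\kappa$.*

*Proof.* See Appendix A.2. □

Inequality (3) is a bias–variance trade-off of the kind that [1] anticipated for Gaussian smoothing. Its second term stays bounded as $\sigma\to0$ precisely when $s=3$.

For the lower bounds, the **polynomial Gaussian regime** means that $P=N(0,I_d)$, that $d\le n\le d^K$ for an arbitrary fixed $K$, and that $d$ is sufficiently large. The constants $c>0$ and the threshold on $d$ depend only on $K$ and $\phi$. In Theorem 2(b) they depend only on $K$ and $s$.

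**Theorem 2.** *The following hold in the polynomial Gaussian regime.*

*(a) For every non-affine $s$-smooth activation and every $L\ge1$, both $\mathcal R_{\rm pred}$ and $\mathcal R_1$ are at least $c(d/n)^{1/4}$.*

*(b) Let $1<s<3$ and $L\ge2$. There is an $s$-smooth activation, with $\gamma$ depending only on $s$, for which*
$$\mathcal R_1\ge c\,(d/n)^{\frac{s-1}{2s+2}}.$$
*For $s\ne2$, one activation works for all $n$ and $d$. For $s=2$, the activation satisfies $|\phi'|,|\phi''|\le2$ and depends on $n/d$. A single activation with these derivative bounds gives the lower bound divided by $\log^2(2n/d)$.*

*Proof.* See Appendix A.3. □

In this regime, all three risks therefore have order $(d/n)^{1/4}$ for every non-affine $3$-smooth activation. The number $3$ cannot be lowered.

The activations in part (b) are constructed for the purpose. The next theorem finds the exponent of a given activation.

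**Definition 2.** A $2$-smooth activation has **mean-square order** $s\in(2,3)$ if $\phi=\bar\phi+\rho$, where $\bar\phi$ is $3$-smooth, $\rho$ is supported in $[-1,1]$, and
$$\|D_t\rho''\|_{L^2(\mathbb R)}\asymp t^{s-2}\qquad(0<t\le1).$$

**Theorem 3.** *Let $\phi$ have mean-square order $s\in(2,3)$. For every $\kappa$-regular $P$,*
$$\mathcal R_2\le C\,(d/n)^{\frac{s-1}{2s+2}}\log^{3/4}n,$$
*where $C$ depends only on $\phi,B,L,\kappa$, and the learner need not know $P$. If in addition $\phi$ is nondecreasing, $L\ge2$ and $B\ge B_0(\phi)$, then in the polynomial Gaussian regime*
$$\mathcal R_2\ge c\,(d/n)^{\frac{s-1}{2s+2}}.$$

*Proof.* See Appendix A.4. □

ELU equals $t$ for $t\ge0$ and $e^t-1$ otherwise, and softsign is $t/(1+|t|)$. Both are increasing, and both have a second derivative that is Lipschitz apart from one jump at zero. Taking $\rho$ to be a multiple of $\max(t,0)^2$ times a smooth cutoff shows that both have mean-square order $5/2$. Their rate is thus $(d/n)^{3/14}$, up to the logarithm.

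We finish with two further facts about the case $s=2$.

**Proposition 1.** *Let $\phi$ be $2$-smooth and $P$ be $\kappa$-regular.*

*(a) If $L=1$, then $\mathcal R_2\le C(d\log n/n)^{1/4}$.*

*(b) Any $\mathcal F$-valued predictor with risk $O((d/n)^{1/4})$ has a gradient with risk $O((d/n)^{1/8})$. Conversely, for standard Gaussian inputs and each $n\ge d$, there are an activation with $\gamma=2$ and such a predictor for which every explanation computed from the predictor alone has worst-case $L^1$ risk at least $c(d/n)^{1/8}$.*

*Proof.* See Appendix A.5. □

So for $s=2$ there are three worst-case costs. Prediction takes $d/\varepsilon^4$ samples and optimal interpretation takes $d/\varepsilon^6$. Explaining a rate-optimal predictor after the fact can take $d/\varepsilon^8$.

## 6. Conclusion

For deep networks with bounded incoming weights in the polynomial Gaussian regime, the activation decides whether interpretation requires more data. Three bounded derivatives remove the gap, and any lower Hölder smoothness above one permits a polynomial gap.

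Our results concern the simple gradient in a well-specified model. The constants may grow exponentially with depth, and we make no claim about computational efficiency. We do not know whether ordinary least squares attains the optimal interpretation rate, or what the exponent of ELU is for $\mathcal R_1$.

## Appendix A. Proofs

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants with the dependence stated in the result being proved. They never depend on $n$, $d$, $\sigma$ or the width.

### A.1. Tools

Let $P_n$ be the empirical measure and let $\xi_i$ be independent random signs. For a class $\mathcal U$ of functions, put
$$\mathfrak R(\mathcal U)=\mathbb E\sup_{u\in\mathcal U}\Big|\frac1n\sum_i\xi_iu(X_i)\Big|.$$
Symmetrization gives $\mathbb E\sup_u|(P_n-P)u|\le2\mathfrak R(\mathcal U)$.

Let $\mathfrak c(\mathcal U)$ be the least constant such that, for all finite sequences of points $x_i$ and real weights $c_i$,
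$$\mathbb E\sup_{u\in\mathcal U}\Big|\sum_i\xi_ic_iu(x_i)\Big|\le\mathfrak c(\mathcal U)\Big(\sum_ic_i^2(1+\|x_i\|^2)\Big)^{1/2}.$$
Regularity gives $\mathbb E\|X\|^2\le\kappa^2d$, so $\mathfrak R(\mathcal U)\lesssim\mathfrak c(\mathcal U)\sqrt{d/n}$.

Both quantities are subadditive under sums and unions. A *mixture* means a finite linear combination whose coefficients have absolute sum $\lesssim1$. Passing to mixtures increases either quantity by at most a constant factor.

**(T1) Contraction [16].** If $a_i:\Theta\to\mathbb R$ and $b_i:\Theta\to\mathbb R^2$ satisfy $|a_i(\theta)-a_i(\theta')|\le\|b_i(\theta)-b_i(\theta')\|$, then
$$\mathbb E\sup_\theta\sum_i\xi_ia_i(\theta)\le\sqrt2\,\mathbb E\sup_\theta\sum_{i,k}\xi_{ik}b_{ik}(\theta).$$
After adjoining the zero function to handle absolute values, this gives
$$\mathfrak c(F\circ\mathcal U)\le|F(0)|+4\,{\rm Lip}(F)\,\mathfrak c(\mathcal U),\qquad \mathfrak c(\mathcal U\mathcal V)\le4\big(b\,\mathfrak c(\mathcal U)+a\,\mathfrak c(\mathcal V)\big).$$
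In the product rule, $\mathcal U$ and $\mathcal V$ are uniformly bounded by $a$ and $b$ respectively. The product rule also holds for $\mathfrak R$.

**(T2) Finite unions.** For $k\le N$, let $Z_k$ be the supremum of $|\sum_i\xi_iu_i|$ over a set of vectors with $|u_i|\le c_{k,i}$. By bounded differences, $Z_k-\mathbb EZ_k$ is sub-Gaussian with variance proxy $\|c_k\|^2$. Hence
$$\mathbb E\max_kZ_k\le\max_k\mathbb EZ_k+\sqrt{2\log N}\,\max_k\|c_k\|.$$

**(T3) Uniform covers [17].** Consider a class of functions on $n$ points with values in an interval of length $b\ge\delta$. If its fat-shattering dimension at scale $\delta/4$ is $v$, then it has a sup-norm $\delta$-cover of log-cardinality $O((1+v)\log^2(2nb/\delta))$.

### A.2. Proof of Theorem 1

Fix $\sigma\in(0,1]$ and put $M=\sigma^{-\max(2-s,0)}$. Uniformly on $\mathbb R$,
$$|\phi-\phi_\sigma|\lesssim\sigma^{\min(s,2)},\quad|\phi'-\phi_\sigma'|\lesssim\sigma^{s-1},\quad|\phi_\sigma'|\lesssim1,\quad|\phi_\sigma''|\lesssim M,\quad|\phi_\sigma'''|\lesssim\sigma^{s-3}.\tag{4}$$
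The first two bounds follow from Taylor's formula and $\mathbb EZ=0$. Derivatives of order at most $r$ inherit the bounds on those of $\phi$. For higher orders, use the Hölder condition in
$$\phi_\sigma^{(r+j)}(t)=\sigma^{-j}\,\mathbb E\big[(\phi^{(r)}(t+\sigma Z)-\phi^{(r)}(t))\,{\rm He}_j(Z)\big],$$
where ${\rm He}_1(z)=z$ and ${\rm He}_2(z)=z^2-1$. Note that $M^2\le\sigma^{s-3}$, because $1<s\le3$.

For a network $f$ with activation $\phi$, let $f_\sigma$ be the network with the same weights and activation $\phi_\sigma$. We use three classes:

- $\mathcal G=\bigcup_{l\le L}\mathcal N_l(\phi_\sigma)$.
- $\mathcal U$ consists of the products of at most $2L$ factors $\phi_\sigma'(g)$ with $g\in\mathcal G$. It includes the empty product.
- $\mathcal K=\{\phi_\sigma''(g)\|\nabla g\|^2:\ g\in\mathcal N_l(\phi_\sigma),\ l<L\}$.

**Lemma 1.**

*(i) We have $\mathfrak c(\mathcal F),\mathfrak c(\mathcal G)\lesssim1$. The class $\mathcal U$ is bounded by a constant, and $\mathfrak c(\mathcal U)\lesssim M$.*

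*(ii) Let $g,g'\in\mathcal G$. Then $\nabla g$ is a mixture of fields $uw$ with $u\in\mathcal U$ and $\|w\|\le1$. The function $\langle\nabla g,\nabla g'\rangle$ is a mixture from $\mathcal U$, and $\Delta g$ is a mixture from $\mathcal U\mathcal K$. In particular, $\|\nabla g\|\lesssim1$ and $\|\Delta_Pg\|_{L^2}\lesssim M$.*

*(iii) For $f\in\mathcal N_l(\phi)$ with $l\le L$, we have $|f-f_\sigma|\lesssim\sigma^{\min(s,2)}$ and $\|\nabla f-\nabla f_\sigma\|\lesssim\sigma^{s-1}$ everywhere.*

*Proof.* (i) Cauchy–Schwarz gives $\mathfrak c(\mathcal N_0)\le\sqrt2B$. Apply (T1) layer by layer, and then factor by factor using (4).

(ii) Induct on the layer with the identities
$$\nabla\phi_\sigma(g)=\phi_\sigma'(g)\nabla g,\qquad\Delta\phi_\sigma(g)=\phi_\sigma''(g)\|\nabla g\|^2+\phi_\sigma'(g)\Delta g.$$
Each gradient uses at most $L$ factors, so an inner product uses at most $2L$. The last claim holds because $\mathcal K$ is bounded by $CM$ and $\|\langle w,q\rangle\|_{L^2}\lesssim1$.

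(iii) The first bound follows by induction from (4). It implies
$$|\phi'(f)-\phi_\sigma'(f_\sigma)|\lesssim\sigma^{s-1}+M\sigma^{\min(s,2)}\lesssim\sigma^{s-1}.$$
The second bound then follows by induction from
$$\nabla\phi(f)-\nabla\phi_\sigma(f_\sigma)=\phi'(f)(\nabla f-\nabla f_\sigma)+\big(\phi'(f)-\phi_\sigma'(f_\sigma)\big)\nabla f_\sigma.\tag{5}$$
□

Define the following function of the inputs alone, where $f$ ranges over $\mathcal F$ and $g,g'$ over $\mathcal G$:
$$\Xi=\sup_{g,g'}\big|(P_n-P)\langle\nabla g,\nabla g'\rangle\big|+\sup_{f,g}\big|(P_n-P)(f\Delta_Pg)\big|+\mathbb E_\xi\sup_g\Big|\frac1n\sum_i\xi_i\Delta_Pg(X_i)\Big|.$$

**Lemma 2.** $\mathbb E\,\Xi\lesssim M^2\sqrt{d/n}+\mathfrak R(\mathcal K)$.

*Proof.* By Lemma 1, the first term contributes $\lesssim M\sqrt{d/n}$. Since $1\in\mathcal F$, the other two contribute at most $3\mathfrak R(\{f\Delta_Pg\})$.

Put $\mathcal V=\mathcal F\mathcal U$. This class is bounded, and $\mathfrak c(\mathcal V)\lesssim M$. The Laplacian part $f\Delta g$ is a mixture from $\mathcal V\mathcal K$, and the product rule gives
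$$\mathfrak R(\mathcal V\mathcal K)\lesssim\mathfrak R(\mathcal K)+M^2\sqrt{d/n}.$$

The drift part $f\langle q,\nabla g\rangle$ is a mixture of functions $v\langle w,q\rangle$ with $v\in\mathcal V$. Direct contraction would lose a factor $\|q\|$, so we treat the direction $w$ separately. Let $q_i=q(X_i)$, and let $\mathcal W$ be a $1/2$-net of the unit sphere with at most $5^d$ points. Then
$$\sup_{v\in\mathcal V}\Big\|\sum_i\xi_iv(X_i)q_i\Big\|\le2\max_{w\in\mathcal W}\sup_{v\in\mathcal V}\Big|\sum_i\xi_i\langle w,q_i\rangle v(X_i)\Big|.$$
Apply (T2), and the definition of $\mathfrak c$ with weights $\langle w,q_i\rangle$. The expectation over the signs is $\lesssim M\sqrt Q$, where
$$Q=\max_{w\in\mathcal W}\sum_i(d+\|X_i\|^2)\langle w,q_i\rangle^2.$$

It remains to show that $\mathbb EQ\lesssim nd$. With $V_i=\max(\|X_i\|^2/\kappa^2-d,0)$,
$$Q\le(1+\kappa^2)\,d\max_{w\in\mathcal W}\sum_i\langle w,q_i\rangle^2+\kappa^2\sum_iV_i\|q_i\|^2.$$
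By regularity and Jensen's inequality, the maximum has expectation at most $\kappa^2\log(5^d2^n)\lesssim n$. Regularity also gives $\mathbb EV_i^2\le2$ and $\mathbb E\|q_i\|^4\lesssim d^2$. Cauchy–Schwarz therefore bounds the expectation of the last sum by $Cnd$. □

**Lemma 3.** *Let $\beta=\sup_{f\in\mathcal F}\|\nabla f-\nabla f_\sigma\|_{L^2}$, taken over all admissible weights. There is a learner, not depending on $P$, with*
$$\sup_{f^*\in\mathcal F}\mathbb E\|\hat I-\nabla f^*\|_{L^2}^2\lesssim\beta^2+M^2\sqrt{d/n}+\mathfrak R(\mathcal K).$$
*The same bound holds for the gradient of a minimizer of (2) over $\mathcal G$, computed to accuracy $1/n$.*

*Proof.* Write $\mathbf X=(X_1,\dots,X_n)$ and split $Y_i=f^*(X_i)+(Y_i-f^*(X_i))$. Symmetrizing the second part conditionally on $\mathbf X$ gives
$$\mathbb E\big[\sup_{g\in\mathcal G}|J_n(g)-J(g)|\ \big|\ \mathbf X\big]\le4\Xi\qquad\text{for every }f^*\in\mathcal F.$$
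Let $\hat g$ minimize $J_n$ to within $1/n$. Comparing it with $f^*_\sigma$ yields
$$\mathbb E\big[\|\nabla\hat g-\nabla f^*\|_{L^2}^2\mid\mathbf X\big]\le\beta^2+8\Xi+1/n.\tag{6}$$
Together with Lemma 2, this proves the last assertion.

We now remove the dependence on $P$. Let $\mathcal G_0\subset\mathcal G$ be the countable set of networks with rational weights. By continuity, $\hat g$ can be chosen in $\mathcal G_0$. Enumerate the countably many rules $\pi:\{-1,1\}^n\to\mathcal G_0$, and set
$$T(\pi)=\sup_{f\in\mathcal F}\mathbb E_f\Big[P_n\|\nabla\pi(Y_1,\dots,Y_n)-\nabla f_\sigma\|^2\ \Big|\ \mathbf X\Big].$$
Here $\mathbb E_f$ generates the labels from $f$. The quantity $T(\pi)$ is a lower semicontinuous function of $\mathbf X$ and does not involve $P$. The learner takes the first rule $\hat\pi$ with $T(\hat\pi)\le\inf_\pi T(\pi)+1/n$ and returns $\hat I=\nabla\hat\pi(Y_1,\dots,Y_n)$.

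For $g,g'\in\mathcal G$, the empirical and population means of $\|\nabla g-\nabla g'\|^2$ differ by at most $4\Xi$. For fixed $\mathbf X$, the estimator $\hat g$ is one of the rules $\pi$. So (6) and the triangle inequality give $T(\hat\pi)\lesssim\beta^2+\Xi+1/n$. Passing back from $P_n$ to $P$, and from $f_\sigma^*$ to $f^*$, gives
$$\mathbb E\big[\|\hat I-\nabla f^*\|_{L^2}^2\mid\mathbf X\big]\lesssim\beta^2+\Xi+1/n.$$
Take expectations and apply Lemma 2. □

*Proof of Theorem 1.* Lemma 1 gives $\beta\lesssim\sigma^{s-1}$. By (T1), (4) and Lemma 1(ii),
$$\mathfrak c(\mathcal K)\lesssim\sigma^{s-3}+M^2\lesssim\sigma^{s-3}.$$
Lemma 3 now gives (3).

For prediction, let $\hat f$ minimize the empirical squared loss over $\mathcal F$ to within $1/n$. Then
$$\mathbb E\|\hat f-f^*\|_{L^2}^2\le2\,\mathbb E\sup_{f\in\mathcal F}|(P_n-P)(f^2-2Yf)|+1/n\lesssim\sqrt{d/n},$$
by symmetrization, (T1) and Lemma 1(i). □

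### A.3. Proof of Theorem 2

Write $x=(x_1,z)$ with $z\in\mathbb R^{d-1}$. We first construct the phase networks.

**Lemma 4.** *Let $\psi$ be continuous, odd and not identically zero, with $|\psi|\le1$. There is $c_0=c_0(\psi,K)\in(0,1)$ such that the following holds for all large $d$ and all integers $1\le m\le d^K$. There is a finite family $\mathcal S$ of at least $e^{c_0md}$ functions*
$$G(z)=m^{-1/2}\sum_{j=1}^m\psi(\langle w_j,z\rangle),\qquad\|w_j\|=1,$$
*with $\|G\|_{L^4}\le2$ under the standard Gaussian law, whose distinct members satisfy*
$$\Pr\big(c_0\le|G(z)-G'(z)|\le1/c_0\big)\ge c_0.\tag{7}$$

*Proof.* The function $\psi$ is odd and is not a polynomial. It therefore has a nonzero normalized Hermite coefficient $\psi_\nu$ of some degree $\nu=2\ell+1$ with $\ell>2K$.

Draw $W=(w_1,\dots,w_m)$ with independent entries, uniform on the sphere. Call $W$ *good* if
$$\sum_{i\ne j}\langle w_i,w_j\rangle^{2\ell}\le\tfrac14\quad\text{and}\quad\|G_W\|_{L^4}^4\le16.$$
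The sum has expectation at most $m^2(2\ell)^\ell(d-1)^{-\ell}=o(1)$. For fixed $z$, the summands of $G_W(z)$ are independent, symmetric and bounded, so $\mathbb E_W\|G_W\|_{L^4}^4\le3$. Hence $W$ is good with probability at least $1/2$.

Put $S(W,W')=\frac1m\sum_{i,j}\langle w_i,w_j'\rangle^\nu$. If $W$ is good, then $S(W,W)\ge3/4$, and the Gram matrix of the tensors $w_i^{\otimes\ell}$ has operator norm at most $2$. The second fact gives $\sum_i\langle w_i,u\rangle^{2\ell}\le2$ for every unit vector $u$. Thus
$$S(W,W')\le\frac2m\sum_j\max_i|\langle w_i,w_j'\rangle|.$$

Fix a good $W$ and draw $W'$ at random. The maxima are independent over $j$, and each exceeds $1/8$ with probability at most $2me^{-(d-1)/128}$. The event $S(W,W')>1/2$ requires at least $m/8$ of them to exceed $1/8$. For large $d$, its probability is therefore at most
$$2^m\big(2me^{-(d-1)/128}\big)^{m/8}\le e^{-md/2000}.$$
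Greedy selection now gives at least $\frac12e^{md/2000}$ good tuples with pairwise $S\le1/2$.

Normalized Hermite polynomials satisfy $\mathbb E[H_\nu(\langle w,z\rangle)H_\nu(\langle w',z\rangle)]=\langle w,w'\rangle^\nu$. Projecting onto degree $\nu$, we obtain for any two selected tuples
$$\|G_W-G_{W'}\|_{L^2}^2\ge\psi_\nu^2\big(S(W,W)+S(W',W')-2S(W,W')\big)\ge\psi_\nu^2/2.$$
Also $\|G_W-G_{W'}\|_{L^4}\le4$. The Paley–Zygmund and Markov inequalities give (7) for sufficiently small $c_0$. □

We use Fano's inequality in the following form. Suppose that $|\mathcal S|\ge16$ and that functions $f_G\in\mathcal F$ satisfy
$$n\|f_G\|_{L^2}^2\le\tfrac14\log|\mathcal S|\qquad(G\in\mathcal S).\tag{8}$$
The Kullback–Leibler divergence of one observation under $f_G$ from one with a fair random label is at most the $\chi^2$-divergence, which equals $\|f_G\|_{L^2}^2$. So every test for a uniformly chosen $G$ errs with probability at least $1/2$. If the estimation targets are pairwise at least $\eta$ apart in some norm, the minimax risk in that norm is at least $\eta/4$.

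*Proof of part (a).* For $b,h\in[0,1]$, consider
$$\psi(t)=\frac{D_h\phi(b+t)-D_h\phi(b-t)}{2\gamma}.\tag{9}$$
This function is odd and bounded by $1$. It is a combination of four neurons with total output weight at most $2$.

Suppose that it vanished identically for all $b$ and $h$. Then each $D_h\phi$ would be symmetric about every point of $[0,1]$, and hence constant. This would make $\phi'$ constant. Since $\phi$ is not affine, we can fix $b,h$ with $\psi\not\equiv0$.

Apply Lemma 4 with $m=\lceil\sqrt{n/d}\rceil$, and put $f_G=a\,m^{-1/2}G\in\mathcal F$ with $a=\sqrt{c_0}/4$. Then $n\|f_G\|_{L^2}^2\le4a^2n/m\le c_0md/4$, so (8) holds.

By (7), these functions are pairwise $\gtrsim m^{-1/2}$ apart in $L^1$, and hence in $L^2$. They have mean zero. The Gaussian inequality $\mathbb E|u-\mathbb Eu|\le\sqrt{\pi/2}\,\mathbb E\|\nabla u\|$ of [18] shows that their gradients are also $\gtrsim m^{-1/2}$ apart in $L^1$. Since $m^{-1/2}\asymp(d/n)^{1/4}$, both bounds follow. □

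*Proof of part (b).* Consider
$$\phi(t)=\sum_{j\ge0}\alpha_j\sin(2^jt),\qquad\alpha_0=1,\quad0\le\alpha_j\le2^{-js}.$$
For $k=2^j$, summing over roots of unity gives
$$\frac1{2k}\sum_{i=0}^{2k-1}(-1)^i\phi(t+\pi i/k)=\alpha_j\sin(kt).\tag{10}$$
Indeed, the average keeps only the frequencies congruent to $k$ modulo $2k$, and $k$ is the only such power of two. The combination has total weight $1$ and biases below $2\pi\le B$.

Let $k=2^j$ satisfy $k\le(n/d)^{1/(2s+2)}<2k$. Apply Lemma 4 with $\psi=\sin$ and $m=k^2$, and put
$$f_G(x)=a\sin\big(k\sin x_1+c_0G(z)\big),\qquad a=\min\Big\{\alpha_j,\ \tfrac12\sqrt{c_0}\,k\sqrt{d/n}\Big\}.$$
The argument of the outer sine is $k$ times
$$\sin x_1+\frac{c_0}m\sum_{i=1}^m\sin\langle w_i,z\rangle.$$
By (10) at frequency $1$, this is a network with one hidden layer and total output weight at most $2$. By (10) at frequency $k$, it follows that $f_G\in\mathcal F$. Condition (8) holds because $na^2\le c_0md/4$.

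For distinct $G$ and $G'$,
$$|\partial_1f_G-\partial_1f_{G'}|=2ak\,\Big|\sin\frac{c_0(G-G')}2\Big|\,|\cos x_1|\,\Big|\sin\Big(k\sin x_1+\frac{c_0(G+G')}2\Big)\Big|.$$
On the event in (7), the first sine has absolute value at least $c_0^2/4$. For any phase $\theta$, the substitution $u=\sin x_1$ on $|x_1|\le\pi/2$ gives
$$\mathbb E_{x_1}\big[|\cos x_1|\,|\sin(k\sin x_1+\theta)|\big]\gtrsim\int_{-1}^1\sin^2(ku+\theta)\,du\ge\tfrac12.$$
The gradients are therefore $\gtrsim ak$ apart in $L^1$. Since $k\sqrt{d/n}\asymp k^{-s}\ge\alpha_j$, we conclude that $\mathcal R_1\gtrsim k\alpha_j$.

It remains to choose the coefficients.

- For $s\ne2$, take $\alpha_i=2^{-is}$ for all $i$. The increment of $\phi^{(r)}$ over a distance $t$ is at most $\sum_i2^{-i(s-r)}\min(2,2^it)\lesssim t^{s-r}$, so $\phi$ is $s$-smooth.
- For $s=2$, take $\alpha_0=1$, $\alpha_j=k^{-2}$ and all other coefficients zero. Then $|\phi'|,|\phi''|\le2$.

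In both cases $k\alpha_j=k^{1-s}\asymp(d/n)^{(s-1)/(2s+2)}$. Finally, the fixed choice $\alpha_i=4^{-i}(i+1)^{-2}$ also has $|\phi'|,|\phi''|\le2$. It loses only the factor $(j+1)^2\lesssim\log^2(2n/d)$. □

### A.4. Proof of Theorem 3

Since $\phi$ is $2$-smooth, Lemmas 1–3 apply with $M=1$. The bound $\|D_t\rho''\|_{L^2(\mathbb R)}\lesssim|t|^{s-2}$ extends to all real $t$, because $\rho''\in L^2(\mathbb R)$.

The next lemma lets us measure the roughness of the activation in Lebesgue norm. It says that a pre-activation can concentrate near one value only where its gradient is small.

**Lemma 5.** *For $g\in\mathcal G$ and bounded, continuous, integrable $F\ge0$,*
$$\mathbb E\big[F(g)\|\nabla g\|^2\big]\lesssim\int_{\mathbb R}F.$$

*Proof.* Let $\Phi(y)=\int_{-\infty}^yF$. By (1), the left side equals $-\mathbb E[\Phi(g)\Delta_Pg]$. Now use $0\le\Phi\le\int F$ and Lemma 1(ii). □

**Upper bound.** Take $\sigma=(d/n)^{1/(2s+2)}$, so that $\sqrt{d/n}=\sigma^{s+1}$. By Lemma 3, it suffices to prove
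$$\beta\lesssim\sigma^{s-1},\qquad\mathfrak R(\mathcal K)\lesssim\sigma^{s-3}\sqrt{d/n}\,\log^{3/2}n.\tag{11}$$

*Step 1: bias.* We have
$$\rho'(y+t)+\rho'(y-t)-2\rho'(y)=\int_0^t\big(\rho''(y+u)-\rho''(y-u)\big)du.$$
Minkowski's inequality then gives $\|\rho'-\rho_\sigma'\|_{L^2(\mathbb R)}\lesssim\sigma^{s-1}$. By Lemma 1(iii) and the smoothness of $\bar\phi$,
$$|\phi'(f)-\phi_\sigma'(f_\sigma)|\le C\sigma^2+|(\rho'-\rho_\sigma')(f_\sigma)|.$$
Lemma 5 with $F=(\rho'-\rho_\sigma')^2$ shows that the last term of (5) has $L^2$ norm $\lesssim\sigma^{s-1}$. Induction over the layers gives the first bound in (11).

*Step 2: decomposition by scale.* Write $v_g=\|\nabla g\|^2$. By Lemma 1, the class $\{v_g:g\in\mathcal G\}$ is bounded and has $\mathfrak c\lesssim1$.

For $\delta\in\{\sigma,2\sigma,4\sigma,\dots\}\cap(0,1]$, put $\chi_\delta=\rho_\delta''-\rho_{2\delta}''$. The remainder $\phi_\sigma''-\sum_\delta\chi_\delta$ is bounded and Lipschitz, uniformly in $\sigma$. It therefore contributes $\lesssim\sqrt{d/n}$ to $\mathfrak R(\mathcal K)$.

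Fix $\delta$ and define
$$\Gamma(y)=\sup_{|y'-y|\le\delta}\big(|\chi_\delta(y')|+\delta|\chi_\delta'(y')|\big).$$
Since $\rho''$ is bounded, $\Gamma\lesssim1$ and ${\rm Lip}(\Gamma)\lesssim1/\delta$. The convolution kernels that produce $\chi_\delta$ and $\chi_\delta'$ from $\rho''$ have integral zero and Gaussian tails. Hence
$$\Gamma(y)\lesssim\int_{\mathbb R}|\rho''(y+\delta t)-\rho''(y)|\,e^{-|t|}dt,\qquad\text{so}\qquad\|\Gamma\|_{L^2(\mathbb R)}\lesssim\delta^{s-2}.$$
Lemma 5, symmetrization and (T1) now give
$$\mathbb E\sup_{g\in\mathcal G}P_n\big[\Gamma(g)^2v_g\big]\lesssim\delta^{2s-4}+\delta^{-1}\sqrt{d/n}\lesssim\delta^{2s-4}.\tag{12}$$
The last step uses $\delta^{-1}\sqrt{d/n}\le\delta^s$.

*Step 3: localization.* With probability at least $1-1/n$,
$$1+\max_i\|X_i\|^2\le R^2:=1+\kappa^2(d+2\log n).$$
The functions $\chi_\delta(g)v_g$ are bounded, so the complementary event contributes $O(1/n)$ to their Rademacher average.

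On the good event, the functions $g$ and $v_g$ are bounded by $CR$ on the sample. If either class shatters $m$ sample points at a scale comparable to $\delta$, the definition of $\mathfrak c$ gives $\delta m\lesssim R\sqrt m$. By (T3), we can partition $\mathcal G$ into $N$ cells, with
$$\log N\lesssim R^2\delta^{-2}\log^2n,$$
such that within a cell both $g$ and $v_g$ vary by at most $\delta$ at each sample point.

Choose $g_0$ in a cell and put $c_i=\Gamma(g_0(X_i))\,(v_{g_0}(X_i)+\delta)$. For $g,g'$ in that cell, at the point $X_i$,
$$|\chi_\delta(g)v_g|\le c_i,\qquad|\chi_\delta(g)v_g-\chi_\delta(g')v_{g'}|\le\frac{c_i}\delta\big(|g-g'|+|v_g-v_{g'}|\big).$$
Center at $g_0$, and apply (T1) and the definition of $\mathfrak c$ with weights $c_i$. This gives
$$\mathbb E_\xi\sup_{g\in\text{cell}}\Big|\sum_i\xi_i\chi_\delta(g(X_i))v_g(X_i)\Big|\lesssim\|c\|\,R/\delta.$$
By (T2), the supremum over all of $\mathcal G$ has expectation $\lesssim(R/\delta)\log n\cdot\max_{\rm cells}\|c\|$.

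In every cell, $\|c\|^2/n\lesssim\sup_gP_n[\Gamma(g)^2v_g]+\delta^2$. Using (12) and $R^2\lesssim d\log n$, we obtain
$$\mathfrak R\big(\{\chi_\delta(g)v_g:g\in\mathcal G\}\big)\lesssim\delta^{s-3}\sqrt{d/n}\,\log^{3/2}n.$$
The sum over $\delta$ is geometric because $s<3$. This proves (11).

**Lower bound.** We first show that, for fixed $c_1\in(0,1)$ and all sufficiently small $h$,
$$\|D_h^3\rho\|_{L^2(\mathbb R)}\lesssim h^s,\qquad\|D_\tau D_h^3\rho'\|_{L^2(\mathbb R)}\gtrsim h^{s-1}\quad\text{for }c_1h\le|\tau|\le h.\tag{13}$$
The first bound follows from $\|D_h^3\rho\|_{L^2(\mathbb R)}\le h^2\|D_h\rho''\|_{L^2(\mathbb R)}$.

For the second, let $d\mu=|\widehat{\rho''}(\omega)|^2d\omega$ and $\alpha=2s-4\in(0,2)$. By Plancherel's theorem, $\int|e^{it\omega}-1|^2d\mu\asymp t^\alpha$ for $0<t\le1$, and the upper bound holds for all $t>0$. Averaging over $t\in[0,2/\Omega]$ gives $\mu(|\omega|>\Omega)\lesssim\Omega^{-\alpha}$. Integrating this tail bound gives $\int_{|\omega|\le\Omega}\omega^2d\mu\lesssim\Omega^{2-\alpha}$.

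Now take $t=Ah\le1$ and split the integral at $a_0/h$ and $1/h$:
$$A^\alpha h^\alpha\lesssim A^2a_0^{2-\alpha}h^\alpha+\mu\big(a_0/h\le|\omega|\le1/h\big)+h^\alpha.$$
Choosing $A$ large and then $a_0$ small shows that the middle band has mass $\gtrsim h^\alpha$. On that band,
$$|e^{i\tau\omega}-1|^2\,|e^{ih\omega}-1|^6\,\omega^{-2}\gtrsim h^2.$$
Plancherel's theorem completes the proof of (13).

Next choose $t_0$ with $\phi'(t_0)>0$, and put $b(x_1)=A_1(\phi(x_1+t_0)-\phi(t_0))$ for a large constant $A_1$. By monotonicity, $\{|b|\le3\}$ is a bounded interval on which $b'\asymp1$, and $b$ maps it onto $[-3,3]$.

Take $\psi$ from (9). Apply Lemma 4 with $m=m_0\lceil(n/d)^{1/(s+1)}\rceil$, where $m_0$ is a large constant integer, and put $h=m^{-1/2}$. For a small constant $a>0$, define
$$f_G(x)=a\,(D_h^3\phi)\big(b(x_1)+c_0hG(z)\big).$$
Since $hG$ is an average of $m$ ridge functions of the form (9), we have $f_G\in\mathcal F$ when $B\ge B_0(\phi)$.

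The smooth part $\bar\phi$ contributes $O(ah^3)$ to $f_G$ and $O(ah^2)$ to $\partial_1f_G$. The function $D_h^3\rho$ is supported in $[-2,2]$ and $|c_0hG|\le1$, so its contribution is confined to $\{|b|\le3\}$. For fixed $z$, change variables from $x_1$ to $b(x_1)$ on this interval. Then (13), with $c_1=c_0^2$ and $\tau=c_0h(G-G')$ on the event in (7), gives
$$\|f_G\|_{L^2}\lesssim ah^s,\qquad\|\partial_1f_G-\partial_1f_{G'}\|_{L^2}\ge a(ch^{s-1}-Ch^2)\gtrsim ah^{s-1}.$$
The last step holds for large $m_0$, because $s<3$.

Finally, $nh^{2s}=nm^{-s}\le md$, so (8) holds when $a$ is small. Therefore $\mathcal R_2\gtrsim h^{s-1}\asymp(d/n)^{(s-1)/(2s+2)}$. □

### A.5. Proof of Proposition 1

(a) Take $\sigma=1/n$ in Lemma 3, so that $M=1$ and $\beta\lesssim1/n$. The class $\mathcal K$ consists of the bounded functions $\|w\|^2\phi_\sigma''(\langle w,x\rangle+b)$. They are $Cn(1+\|x\|)$-Lipschitz in the $d+1$ parameters. A parameter net of mesh $n^{-3}$ has log-cardinality $\lesssim d\log n$. By (T2), $\mathfrak R(\mathcal K)\lesssim\sqrt{d\log n/n}$, and the claim follows.

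(b) Let $u=f-f^*$ and $u_\sigma=f_\sigma-f_\sigma^*$, with $f,f^*\in\mathcal F$. By (1) and Lemma 1(ii),
$$\mathbb E\langle\nabla u,\nabla u_\sigma\rangle=-\mathbb E[u\,\Delta_Pu_\sigma]\lesssim\|u\|_{L^2}.$$
Letting $\sigma\to0$ gives $\|\nabla u\|_{L^2}^2\lesssim\|u\|_{L^2}$. Jensen's inequality then proves the first claim.

For the converse, put $\delta=(d/n)^{1/4}$. Choose a power of two $k\ge2$ with $k^{-2}\asymp\delta$, and let $\phi(t)=\sin t+k^{-2}\sin(kt)$. By (10), both functions $f_\pm=\pm k^{-2}\sin(kx_1)$ belong to $\mathcal F$.

Modify the least-squares predictor by returning $0$ whenever its $L^2$ norm is at most $C_1\delta$. Its risk remains $O(\delta)$. If the constant $C_1$ is large enough, Markov's inequality shows that it returns $0$ with probability at least $1/2$ under each of $f_+$ and $f_-$. On that event, an explanation computed from the predictor has the same law in both cases. Its two risks therefore sum to at least
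$$\tfrac12\|\nabla f_+-\nabla f_-\|_{L^1}\gtrsim1/k\asymp(d/n)^{1/8}.\qquad\square$$
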